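# UNIFORM BAYES BOUNDS FOR THE FINITE-HORIZON BANDIT PROBLEM WITH A WIDENED INDIFFERENCE ZONE

Claude

*Autonomous unpublished manuscript*

In many allocation problems, nothing is lost by using an arm that is within $\epsilon$ of the best one. We study the Bayes problem with such an indifference zone, for $K$ independent arms and horizon $N$, when a gap $\Delta>\epsilon$ costs $\Delta^\beta$. For each integer $m\ge1$, we construct a policy from one-armed-bandit problems. Its risk, with the zone widened to $(1+1/m)\epsilon$, is at most $C_\beta m$ times the minimal Bayes risk for the original zone. This holds for all $K$ and $N$, all outcome distributions, and all priors with a finite moment of order $\beta$. For Bernoulli arms with finitely supported priors, rational data and integer $\beta$, the policy runs in expected polynomial time. For Bernoulli arms and rational $\epsilon\le1/3$, we also prove two negative results. No index policy achieves a bounded factor, even if the zone is widened to any width below $1/2$. Under the randomized exponential time hypothesis, no polynomial-time policy achieves a bounded factor without widening, or a factor polylogarithmic in $m$ with it.

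## 1. INTRODUCTION

An experimenter who chooses repeatedly among several treatments often needs only a treatment that is close to the best. Burnetas and Katehakis [5] expressed this by a loss that vanishes for gaps up to $\epsilon$ and equals a power of the gap otherwise. They approximated the Bayes policy for one unknown arm and a long horizon. For several unknown arms, they proposed to calibrate each arm against a known one and to compare the resulting indices. In this article, we ask how close to the Bayes risk one can come by solving one-armed problems, uniformly in the horizon, the number of arms and the priors.

In Section 2, we formulate the model, in which the arms are independent. In Section 3, we pass to a random horizon and state the one-armed optimality equations. The main result is Theorem 4.2, in Section 4. It gives an explicit policy whose risk for the zone $(1+1/m)\epsilon$ is at most $2400\cdot4^\beta(m+3)$ times the minimal risk for the zone $\epsilon$.

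Section 5 shows, already for Bernoulli arms, why the result takes this form. No index policy satisfies such a bound (Theorem 5.1). Under the randomized exponential time hypothesis, a polynomial-time policy cannot dispense with the widening, and its factor cannot be as small as $m^{1/(\log\log m)^{c_0}}$, for an absolute constant $c_0$ (Theorem 5.2).

The closest uniform results concern other criteria. Gittins [6] solved the geometrically discounted problem with linear loss. Guha and Munagala [7] approximated the optimal finite-horizon reward within a constant factor, which does not bound the ratio of risks. Sellke and Valiant [17], proving a conjecture in [8], showed that Thompson sampling is within a factor of two of the optimum when every use of an arm other than the best counts as one mistake. For losses with an indifference zone, Merlis and Mannor [14] obtained asymptotic bounds at fixed parameter values. Al-Thani and Nagarajan [1] gave constant-factor policies for finding a nearly best item, with exact observations and known sampling costs. We know of no earlier bound on the ratio of Bayes risks with an indifference zone that is uniform in $K$, $N$ and the priors.

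Our proofs use several known ideas. Progress is measured by the value of free observations, as in [8,17]. Actions are weighted by the reciprocals of their costs, as in the harmonic algorithm of Raghavan and Snir [15]. Lemma A.3 is the prevailing-charge argument of Weber [19]. The new ingredients are a set of weights, of total mass $O(m)$, that detects when a competing policy has explored enough to change the losses, and a randomized one-armed rule that covers the remaining case. Theorem 5.1 uses an intransitive cycle of the kind described by Tversky [18]. Theorem 5.2 rests on a theorem of Manurangsi [12]; dense subgraphs were used for a search problem with precedence constraints by McClintock, Mestre, and Wirth [13].

For early work on indifference zones, see Bechhofer [2] and Schwarz [16]. For the finite-horizon Bayes problem with linear loss, see Bradt, Johnson, and Karlin [4], Berry and Fristedt [3], Lai [10], and Lattimore [11].

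## 2. THE MODEL

Arm $j$, $j=1,\dots,K$, has an unknown real value $\mu_j$. Its $k$th use produces an outcome $Y_{jk}$ in a standard Borel space. Let $\mu^*=\max_j\mu_j$. Each use of arm $j$ incurs the unobserved loss $g(\mu^*-\mu_j)$.

**Assumption 1:** *Under the prior, the sequences $(\mu_j,Y_{j1},Y_{j2},\dots)$, $j=1,\dots,K$, are independent.*

**Assumption 2:** *The function $g$ is nondecreasing and vanishes on $[-\infty,0]$. For some $\epsilon>0$ and $D\ge1$,*

$$g(2x)\le Dg(x)\qquad\text{for all }x>\epsilon. \tag{2.1}$$

**Assumption 3:** *$\mathbf E g(|\mu_j|)<\infty$ for every $j$.*

Since $g(x+y)\le g(2\epsilon)+Dg(|x|)+Dg(|y|)$, all expected losses below are finite. The main example is

$$g_\epsilon(x)=x^\beta\,\mathbf 1\{x>\epsilon\},\qquad\beta\ge0, \tag{2.2}$$

for which $D=2^\beta$.

*Remark 2.1:* The value $\mu_j$ is usually the mean outcome, but it may be any real parameter. In [5], the zone is measured in the natural parameter of an exponential family whose variance lies between positive constants $\zeta_1$ and $\zeta_2$. Taking $\mu_j$ to be that parameter, Theorem 4.2(b) applies to the loss in [5] with an additional factor $(\zeta_2/\zeta_1)^\beta$.

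A policy $\pi$ selects an arm $\pi(t)$ at each stage $t\ge1$, using the past outcomes and independent randomization. Its Bayes risk and the minimal Bayes risk are

$$R(N,\pi;g)=\mathbf E\sum_{t=1}^N g(\mu^*-\mu_{\pi(t)}),\qquad R^*(N;g)=\inf_\pi R(N,\pi;g). \tag{2.3}$$

The computational statements concern *Bernoulli instances*. In these, the $Y_{jk}$ are i.i.d. Bernoulli with mean $\mu_j$ given $\mu_j$, and each prior is a finite list of rational atoms and masses. A policy is *efficient* if one randomized algorithm, given the instance and an integer $m$, makes each decision in expected time polynomial in $N$, $m$ and the bit length of the priors, whatever the outcomes.

## 3. A RANDOM HORIZON: PRELIMINARY RESULTS

Fix an integer $m\ge1$ and put $h=\epsilon/m$. Let $\bar x$ be the smallest multiple of $h$ that is at least $x$. We work with the rounded loss $L_j=g(\mu^*-\bar\mu_j)$, which satisfies

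$$g(\mu^*-\mu_j-h)\le L_j\le g(\mu^*-\mu_j). \tag{3.1}$$

We replace $Y_{jk}$ by a constant for $k>N$, which does not affect (2.3), and let policies run forever. A *state* $s$ is the posterior law of the values and the unobserved outcomes. The arms are independent in every state. When working from a state, we number the remaining outcomes of each arm from 1. The initial state is $s_0$.

Let $\kappa=1/N$. Mark each pair $(j,k)$ with probability $\kappa$, independently of everything else, and let $\xi_j$ be the first $k$ for which $(j,k)$ is marked. Policies do not see the marks. Let $T$ be the first stage at which a policy makes a marked use, and call $A=\pi(T)$ its *terminal arm*. The time $T$ is geometric with parameter $\kappa$, and is independent of the values and of the run of the policy. Define

$$\Phi(s)=\inf_\pi\mathbf E_sL_A. \tag{3.2}$$

This is the value function of a discounted dynamic program with finitely many actions and nonnegative costs, so it is measurable.

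**PROPOSITION 3.1:**

(a) *$\Phi(s_0)\le R^*(N;g)/N$.*

(b) *Every policy satisfies $\sum_{t=1}^N\mathbf EL_{\pi(t)}\le eN\,\mathbf EL_A$.*

**PROOF:** (a) Let $\sigma$ be an independent variable in $\{1,\dots,N\}$ with

$$\mathbf P(\sigma>t)=\frac{1-t/N}{(1-\kappa)^t},\qquad 0\le t<N.$$

The right-hand side is nonincreasing in $t$, so $\sigma$ exists, and $\sigma\wedge T$ is uniform on $\{1,\dots,N\}$. Given $\pi$, follow it through stage $\sigma$ and then repeat $\pi(\sigma)$ forever. The terminal arm is $\pi(\sigma\wedge T)$. By (3.1), its expected loss is at most $R(N,\pi;g)/N$.

(b) For $t\le N$, we have $\mathbf P(T=t)\ge\kappa(1-\kappa)^{N-1}\ge1/(eN)$. ∎

A *block* consists of $\tau\in\{1,2,\dots,\infty\}$ consecutive uses of one randomly chosen arm $J$, where $\tau$ is a randomized stopping time for that arm. Let $B=\{\xi_J\le\tau\}$ be the event that the block contains a mark. On $B^c$, let $s'$ be the state after the block.

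**PROPOSITION 3.2:** *Start a block and a policy $\pi$ from the same state, with the same outcomes and marks and with independent randomizations. If $A$ is the terminal arm of $\pi$, then*

$$\mathbf EL_A\ge\mathbf E[L_A;B]+\mathbf E[\Phi(s');B^c]. \tag{3.3}$$

**PROOF:** Condition on the randomization and outcomes of the block, and on $B^c$. Then $\tau$ is finite, the state is $s'$, and the remaining marks have their original law. Delete the first $\tau$ uses of arm $J$ from the run of $\pi$. These uses are unmarked and their outcomes are known. What remains is therefore the run of a policy from $s'$ with the same terminal arm. Its conditional expected loss is at least $\Phi(s')$. ∎

We next describe the one-armed problems. Fix an arm and omit its subscript. Let $\mathcal F_k$ be generated by its first $k$ outcomes, and let $c\ge0$ be an integrable function of its value. Suppose that this arm has loss $c$, and that we may switch permanently to a known arm with loss $r$. The optimal saving $v_k(r)$ relative to switching at once satisfies

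$$
\begin{aligned}
v_k(r)&=\max\{0,q_k(r)\},\\
q_k(r)&=\kappa\bigl(r-\mathbf E[c\mid\mathcal F_k]\bigr)+(1-\kappa)\,\mathbf E[v_{k+1}(r)\mid\mathcal F_k],
\end{aligned} \tag{3.4}
$$

with $v_k(r)=(r-\mathbf E[c\mid\mathcal F_k])^+$ for $k\ge N$.

The function $q_k$ is continuous and strictly increasing. Let $\Gamma_k$ be its root. It is optimal to continue as long as $\Gamma_k\le r$. Define

$$Z=\max_{0\le k<\xi}\Gamma_k. \tag{3.5}$$

If $c\ge u$ for a constant $u\ge0$, then $v_k(r)\le(r-u)^+$, and (3.4) gives

$$\Gamma_k\ge u,\qquad\Gamma_0\ge\kappa\,\mathbf Ec. \tag{3.6}$$

## 4. A UNIFORM BOUND ON THE BAYES RISK

In this section, we construct a policy $\hat\pi$ that proceeds in blocks. Theorem 4.1 compares one block with an arbitrary policy, and Theorem 4.2 gives the resulting bound on the risk. The supporting results are Lemmata A.1–A.3 in the Appendix.

Fix the state at the start of a block; all expectations refer to this state. Let $\ell_j=\mathbf EL_j$. If some $\ell_j=0$, the policy uses that arm forever. We now assume that all $\ell_j>0$.

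For a set $S$ of arms, put

$$M_S=\max_{i\notin S}\mu_i,\qquad f_S(z)=\mathbf Eg(M_S-z),\qquad f=f_\emptyset, \tag{4.1}$$

where $M_S=-\infty$ if $S$ contains every arm. Since $\bar\mu_j\ge\mu_j$, we have $L_j=g(M_{\{j\}}-\bar\mu_j)$. Let $\lambda$ be the smallest number with $\mathbf P(\mu^*\le\lambda)\ge3/4$. Thus,

$$\mathbf P(\mu^*>\lambda)\le\tfrac14\le\mathbf P(\mu^*\ge\lambda). \tag{4.2}$$

**DEFINITION 4.1:** *Let $V=(V_1,\dots,V_K)$ be nonnegative and integrable, and let $\iota$ be the first index at which $V_i$ is largest. The* shares *of $V$ are*

$$p_i(V)=\frac{\mathbf E[V_i;\iota=i]}{\mathbf E\max_lV_l},$$

*with $p(V)=0$ if the denominator vanishes. The* leader *of $V$ is the first index with the largest share. We write $p'(V)$ for the shares obtained after replacing the leader's coordinate by zero.*

Let $z_k=\bar\lambda-kh$, and define

$$V^k_i=g(\mu_i-z_k)\quad(0\le k\le m),\qquad V^{m+1}_i=\mathbf 1\{\mu_i\ge\lambda\}.$$

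Let $j_0$ be the leader of $V^{m+1}$, and put $U_i=g(\mu_i-\bar\mu_{j_0})$. The vector of *weights* is

$$a=p(U)+\sum_{k=0}^{m+1}\bigl(p(V^k)+p'(V^k)\bigr),\qquad\text{so that}\quad\sum_ja_j\le2m+5. \tag{4.3}$$

Write $a(S)=\sum_{j\in S}a_j$, and call arm $j$ *light* if $a_j\le1/4$.

For each light arm $j$, solve (3.4) with the loss

$$c_j=f(\bar\mu_j\wedge\bar\lambda). \tag{4.4}$$

Let $\Gamma_{jk}$ and $Z_j$ be the resulting quantities. The $Z_j$ are independent. Moreover, $c_j\ge f_{\{j\}}(\bar\mu_j)$, so (3.6) gives $Z_j\ge\Gamma_{j0}\ge\kappa\ell_j>0$. For $z>0$, define the nonincreasing function

$$\varphi_j(z)=\frac1z\prod_{i<j}\mathbf P(Z_i>z)\prod_{i>j}\mathbf P(Z_i\ge z), \tag{4.5}$$

where the products are over light arms. Finally, for every arm $j$ and every $k\ge1$, let

$$w_{jk}=\frac{a_j}{\kappa\ell_j}\mathbf 1\{k=1\}+\varphi_j\Bigl(\max_{0\le l<k}\Gamma_{jl}\Bigr), \tag{4.6}$$

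omitting the second term if $j$ is not light. The sequence $w_{jk}$ is nonincreasing in $k$, and $w_{jk}$ is known after $k-1$ uses of arm $j$.

**The policy $\hat\pi$.** *At the start of a block, compute (4.3)–(4.6) and put $w=\sum_jw_{j1}$. Choose arm $j$ with probability $w_{j1}/w$ and use it. After its $k$th use in the block, use it again with probability $w_{j,k+1}/w_{jk}$. Otherwise, start a new block from the current state.*

Put $W_j=w_{j,\xi_j}$. Conditionally on all values, outcomes and marks,

$$\mathbf P(J=j,\ B\mid\text{values, outcomes, marks})=W_j/w. \tag{4.7}$$

The two terms in (4.6) answer two kinds of competitor. If a competitor samples a set of arms of substantial weight, the first term duplicates part of its exploration. If it does not, the arms it leaves untouched keep its loss comparable to (4.4). It then faces a problem with separate losses for the arms, and the second term applies.

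**THEOREM 4.1:** *Under Assumptions 1–3, consider a state in which all $\ell_j>0$. For the terminal arm $A$ of any policy started from this state,*

$$\sum_j\mathbf E[L_jW_j]\le2m+6,\qquad\sum_j\mathbf E[L_AW_j]\ge\frac3{1280D}. \tag{4.8}$$

**PROOF:** If there are light arms, let $I$ be the first light arm that minimizes $Z_j$.

The first term of (4.6) contributes exactly $a_j$ to $\mathbf E[L_jW_j]$. For a light arm, independence and Lemma A.3(a) give

$$
\begin{aligned}
\mathbf E[L_j\varphi_j(Z_j)]&=\mathbf E[f_{\{j\}}(\bar\mu_j)\varphi_j(Z_j)]\le\mathbf E[c_j\varphi_j(Z_j)]\\
&=\mathbf E[Z_j\varphi_j(Z_j)]=\mathbf P(I=j).
\end{aligned}
$$

Summing over $j$ and using (4.3) proves the first inequality.

For the second, let $\mathcal S$ be the set of arms that the given policy uses through stage $T$. Put

$$H=\{a(\mathcal S)>1/4\},\qquad\alpha=\mathbf P(H).$$

We bound the contributions of the two terms in (4.6) separately.

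*The first term.* For $j\notin S$, let $G_{j,S}$ be the event that the policy first uses arm $j$ at a stage no later than $T$, and that $S$ is the set of arms used before that stage. This event is determined by the randomization of the policy and by the outcomes and marks of the arms in $S$. It is therefore independent of $\xi_j$ and of the values outside $S$.

On $G_{j,S}\cap\{\xi_j=1\}$, we have $A=j$. If $a(S)\le1/4$, Lemma A.2(b) yields

$$
\begin{aligned}
\mathbf E[L_A;G_{j,S},\xi_j=1]&\ge\kappa\,\mathbf P(G_{j,S})\,\mathbf Eg(M_{S\cup\{j\}}-\bar\mu_j)\\
&\ge\frac{3\kappa\ell_j}{80D}\,\mathbf P(G_{j,S}).
\end{aligned}
$$

Let $G_j$ be the disjoint union of the $G_{j,S}$ with $a(S)\le1/4$. On $H$, list the arms in order of first use, ending with the one that takes the total weight above $1/4$. The event $G_j$ occurs for each listed arm. Hence $\sum_ja_j\mathbf 1_{G_j}\ge\frac14\mathbf 1_H$, and

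$$\sum_j\frac{a_j}{\kappa\ell_j}\mathbf E[L_A;\xi_j=1]\ge\frac{3\alpha}{320D}. \tag{4.9}$$

*The second term.* We claim that

$$\sum_{j\text{ light}}\mathbf E[L_A\varphi_j(Z_j)]\ge\frac{(1/4-\alpha)^+}{10D}. \tag{4.10}$$

If no arm is light, then $\alpha=1$ and the claim is trivial. Otherwise, fix a light arm $j$ and put $u=f(\bar\lambda)$. Note that $A$ is light on $H^c$.

Let $a(S)\le1/4$ and $i\in S$. The event $\{\mathcal S=S,A=i\}$ and the variables $\mu_i$ and $Z_j$ are jointly independent of $M_{S\cup\{j\}}$. Since $a(S\cup\{j\})\le1/2$, Lemma A.2(a) gives

$$f_{S\cup\{j\}}(\bar\mu_i)\ge\frac{c_i-u\mathbf 1\{\mu_i>\lambda\}}{10D};$$

when $\mu_i>\lambda$, the right-hand side is zero. We use $L_i\ge g(M_{S\cup\{j\}}-\bar\mu_i)$ and sum over $S$ and $i$, to obtain

$$\mathbf E[L_A\varphi_j(Z_j)]\ge\frac1{10D}\,\mathbf E\bigl[(c_A-u\mathbf 1\{\mu_A>\lambda\})\varphi_j(Z_j);H^c\bigr]. \tag{4.11}$$

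We next show that, for every light arm $i$,

$$\mathbf E[c_i\varphi_j(Z_j);A=i,H^c]\ge\mathbf E[Z_i\varphi_j(Z_j);A=i,H^c]. \tag{4.12}$$

Condition on the randomization of the policy and on the outcomes and marks of all arms other than $i$. Run the policy, disregarding the marks of arm $i$. Halt it at the first marked use of another arm, or just before the set of used arms would exceed weight $1/4$, whichever comes first. The number $\nu\le\infty$ of uses of arm $i$ is a stopping time for that arm, and

$$\{A=i\}\cap H^c=\{\xi_i\le\nu\}.$$

If $j\ne i$, then $\varphi_j(Z_j)$ is fixed by the conditioning, and (4.12) follows from Lemma A.3(b). If $j=i$, then for $y>0$,

$$\{\varphi_i(Z_i)>y\}=\{\xi_i\le\tau_y\},\qquad\tau_y=\inf\Bigl\{k\ge0:\varphi_i\bigl(\max_{l\le k}\Gamma_{il}\bigr)\le y\Bigr\}.$$

Applying Lemma A.3(b) to $\nu\wedge\tau_y$ and integrating over $y$ proves (4.12) in this case too.

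We may therefore replace $c_A$ by $Z_A$ in (4.11). Since $c_i\ge u$, (3.6) gives $Z_i\ge u$ for every light arm. Thus, on $H^c$,

$$Z_A-u\mathbf 1\{\mu_A>\lambda\}\ge Z_I\,\mathbf 1\{\mu^*\le\lambda\}.$$

Sum over $j$ and retain only the term $j=I$. With $X=Z_I\varphi_I(Z_I)\in[0,1]$, the left-hand side of (4.10) is at least

$$\frac1{10D}\,\mathbf E[X;H^c,\mu^*\le\lambda]\ge\frac{\mathbf EX-\alpha-1/4}{10D}.$$

Let $(Z',I')$ be an independent copy of $(Z,I)$, and order pairs lexicographically. By (4.5), $X$ is the conditional probability, given $Z$, that $(Z_I,I)<(Z'_i,i)$ for every light $i\ne I$. This event contains $\{(Z_I,I)\le(Z'_{I'},I')\}$, which has probability at least $1/2$ by symmetry. Hence $\mathbf EX\ge1/2$. As the left-hand side of (4.10) is nonnegative, the claim follows.

The right-hand sides of (4.9) and (4.10) add up to at least $3/(1280D)$ for every $\alpha\in[0,1]$. ∎

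**THEOREM 4.2:** *Let Assumptions 1–3 hold, and let $K$, $N$ and $m$ be any positive integers.*

(a) *The policy $\hat\pi$ satisfies*

$$\mathbf E\sum_{t=1}^Ng\Bigl(\mu^*-\mu_{\hat\pi(t)}-\frac\epsilon m\Bigr)\le2400\,D\,(m+3)\,R^*(N;g). \tag{4.13}$$

*If all values are multiples of $\epsilon/m$, the term $\epsilon/m$ on the left may be omitted.*

(b) *For the loss (2.2),*

$$R\bigl(N,\hat\pi;g_{(1+1/m)\epsilon}\bigr)\le2400\cdot4^\beta\,(m+3)\,R^*(N;g_\epsilon). \tag{4.14}$$

(c) *For the loss (2.2), with fixed rational $\epsilon$ and integer $\beta$, the policy is efficient on Bernoulli instances.*

**PROOF:** (a) Put $C=2560D(m+3)/3$, and consider a block of $\hat\pi$ started from a state $s$. By (4.7) and (4.8), the terminal arm $A$ of any policy satisfies

$$\mathbf E_s[L_J;B]\le C\,\mathbf E_s[L_A;B].$$

This also holds when some $\ell_j=0$, since the left-hand side then vanishes. Inserting it in (3.3) and taking the infimum over policies gives

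$$\mathbf E_s[L_J;B]\le C\bigl(\Phi(s)-\mathbf E_s[\Phi(s');B^c]\bigr). \tag{4.15}$$

Apply (4.15) to each successive block, on the event that no earlier block contains a mark. The right-hand sides telescope. Every block has at least one use, so the first mark lies in some block. The terminal arm $\hat A$ of $\hat\pi$ therefore satisfies $\mathbf EL_{\hat A}\le C\Phi(s_0)$. By Proposition 3.1,

$$\sum_{t=1}^N\mathbf EL_{\hat\pi(t)}\le eC\,R^*(N;g)\le2400D(m+3)R^*(N;g).$$

Now use (3.1). If all values are multiples of $h$, then $L_j=g(\mu^*-\mu_j)$.

(b) For $x>\epsilon+h$, we have $x\le2(x-h)$. Hence $g_{\epsilon+h}(x)\le2^\beta g_\epsilon(x-h)$, and (a) applies with $D=2^\beta$.

(c) The coordinates of each $V^k$ are independent, and those of $U$ are independent given $\mu_{j_0}$. Thus $\lambda$, $\ell_j$, $a_j$ and $c_j$ are obtained from polynomially many sums and products of rational numbers.

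Each problem (3.4) has $O(N^2)$ states. Up to sign, the $\Gamma_{jk}$ are Gittins indices with discount factor $1-\kappa$. They are values of finite restart problems [9], and can be computed exactly by linear programming. For each index value $r$, a backward recursion gives $\mathbf P(Z_j\le r)$.

All quantities are recomputed from the posterior in each block, so their bit lengths remain polynomial. The required randomizations have rational probabilities. ∎

## 5. LIMITS OF INDEX POLICIES AND OF EFFICIENT POLICIES

In this section, the loss is (2.2), with any fixed $\beta\ge0$.

An *index policy* assigns to each arm a number that depends only on the horizon, the stage, and that arm's label, prior and outcomes. The numbers may be randomized, independently for different arms. The policy uses the arm with the largest number, and breaks ties by label. This class includes the calibration rule proposed in [5], as well as Thompson sampling.

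**THEOREM 5.1:** *Let $0<\epsilon\le\epsilon'<1/2$ and $N\ge1$. For every index policy $\pi$, the ratio $R(N,\pi;g_{\epsilon'})/R^*(N;g_\epsilon)$ is unbounded over two-armed Bernoulli instances with two-point priors.*

**PROOF:** Take an odd integer $q\ge1/(2\epsilon)$ and a rational $\eta\in(0,1/2)$. For $i=0,\dots,q$, let $P_i$ put mass $\eta^{q+1-i}$ at 0 and the remaining mass at $1/2+i/(2q)$. Set $P_{q+1}=P_0$. Consider the $q+1$ instances $(P_i,P_{i+1})$, always giving label 1 to the prior with even subscript.

In instance $i$, constant use of the arm with prior $P_i$ incurs a $g_\epsilon$ loss only if its value is 0. Hence $R^*(N;g_\epsilon)\le N\eta^{q+1-i}$. Using the other arm at the first stage produces a gap of at least $1/2$ with probability at least $\eta^{q-i}/2$.

Draw the initial indices of $P_0,\dots,P_q$ independently. It is impossible for $P_i$ to be preferred to $P_{i+1}$ for every $i$. In some instance, therefore, the policy starts with $P_{i+1}$ with probability at least $1/(q+1)$. There the ratio is at least $2^{-\beta-1}/(N(q+1)\eta)$. Let $\eta\to0$. ∎

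The *randomized exponential time hypothesis* states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{\delta n})$.

We use the following result of Manurangsi [12]. There is a constant $c>0$ such that, under the exponential time hypothesis, no polynomial-time algorithm distinguishes the following two cases, given a graph on $n$ vertices and an integer $k\le n$:

- **(Y)** The graph contains a clique of $k$ vertices.
- **(N)** Every set of $k$ vertices spans at most $\gamma\binom k2$ edges, where $\gamma=n^{-1/(\log\log n)^c}$.

The reduction in [12] is deterministic, so the randomized hypothesis excludes randomized algorithms as well. Put $c_0=c+1$.

**THEOREM 5.2:** *Assume the randomized exponential time hypothesis, and fix a rational $\epsilon\in(0,1/3]$. No efficient policy satisfies*

$$R\bigl(N,\pi;g_{(1+1/m)\epsilon}\bigr)\le m^{1/(\log\log m)^{c_0}}\,R^*(N;g_\epsilon) \tag{5.1}$$

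*for all sufficiently large $m$ and all Bernoulli instances with $K,N\le m^3$. In particular, no efficient policy keeps $R(N,\pi;g_\epsilon)$ within a constant factor, or a factor polylogarithmic in $KN$, of $R^*(N;g_\epsilon)$.*

**PROOF:** Take a graph with vertices $1,\dots,n$, where $n$ is large. We may assume that $\gamma\binom k2\ge1$, since otherwise the two cases are trivially distinguished. Choose an integer $Q\in[\gamma^{-1/3}/2,\gamma^{-1/3}]$, so that $Q\le n$. Set

$$b=\lceil\log_2n\rceil,\quad p=b\Big/\binom k2,\quad N=Qk^2,\quad m=9n,\quad\eta=n^{-8},\quad\omega=\eta^{n+1}.$$

Write each value as $1/2+\epsilon y$, and call $y$ its *level*. A $g_\epsilon$ loss occurs exactly when the level used is more than 1 below the highest level. Put $x_v=1/2+v/(4n)$. The arms and their priors are as follows; the typical level receives the remaining probability.

| Arm | Typical level | Other levels |
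|---|---|---|
| Reference | $0$ | None |
| Dummy | $-5/4$ | $5/4$ with probability $\omega$ |
| Each vertex $v$ | $0$ | $x_v$ with probability $\eta^v$; $-5/4$ with probability $k\omega$ |
| Each edge | $0$ | $1/3$ with probability $p$; for each endpoint $v$, the level $x_v-1-1/(8n)$ with probability $N\omega\eta^{-v}$ |

For large $n$, this is a Bernoulli instance of polynomial size, with $K,N\le n^3$. The probabilities of all atypical levels other than $1/3$, summed over all arms, total at most $1/4$.

*An upper bound in case (Y).* Let $d=\lceil144b/\epsilon^2\rceil$. Test the vertices of a clique and then its edges, using each $d$ times. Stay forever with the first arm whose sample mean exceeds $1/2+\epsilon/6$. If there is none, stay with the reference arm.

Every level is at most 0 or at least $1/3$. By Hoeffding's inequality, each test confuses these two possibilities with probability at most $e^{-d\epsilon^2/18}\le\eta$, conditionally on all values. At most $k^2$ arms are tested. A loss, which is at most 1, can arise in only three ways.

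1. The dummy has level $5/4$, and the arm used has level at most 0. The policy stays with such an arm only if a test errs or no edge of the clique has level $1/3$. The latter event has probability at most $e^{-b}\le1/n$. The contribution to the risk is at most $\omega\bigl(dk^2+N(k^2\eta+1/n)\bigr)$.

2. The arm used is a vertex at level $-5/4$. The contribution is at most $k\cdot k\omega\,(d+N\eta)$.

3. The arm used is an edge at level $x_v-1-1/(8n)$, and some vertex $v'\ge v$ has level $x_{v'}$. If $v'=v$, the edge is used only if the test of $v$ erred. Each pair of an edge and an endpoint $v$ therefore contributes at most
$$N\cdot N\omega\eta^{-v}\Bigl(\eta^{v+1}+\sum_{v'>v}\eta^{v'}\Bigr)\le3N^2\eta\,\omega\le\omega.$$
There are at most $k^2$ such pairs.

Adding these bounds gives

$$R^*(N;g_\epsilon)\le3dk^2\omega=3dN\omega/Q. \tag{5.2}$$

*A lower bound for any policy and any graph.* Let a *seed* consist of the randomization of the policy and, for each arm, a sequence of outcomes drawn at its typical level. Draw the values independently of the seed, and let the typical arms produce the outcomes in the seed.

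Fix a seed. It determines a *typical run*, in which every arm is typical. The actual run follows the typical run up to and including the first use of an atypical arm.

Let $t_0\le N$ be the first stage at which the typical run does one of the following:

(i) It uses the dummy.

(ii) It uses an edge that has a previously unused endpoint.

(iii) It uses its $(Qk)$th distinct vertex.

Put $t_0=N+1$ if there is no such stage. Let $S$ be the set of arms used before $t_0$. Call the seed *successful* if $S$ contains more than $1/(4p)$ edges.

Suppose that the seed is unsuccessful. By the union bound, all arms in $S$ are typical with probability at least $1/2$. We show that the expected number of stages with a level gap of at least $1+1/(8n)$ is at least $N\omega/2$.

- In case (i), the dummy is not in $S$. With probability at least $(1-\omega)/2\ge N\omega/2$, it is used at level $-5/4$.
- In case (ii), neither the edge nor its unused endpoint $v$ is in $S$. With probability at least $\frac12\eta^v\cdot N\omega\eta^{-v}$, the edge is used at level $x_v-1-1/(8n)$ while $v$ has level $x_v$.
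- In case (iii), each of the $Qk$ vertices is used at level $-5/4$ with probability at least $k\omega/2$.
- If $t_0=N+1$, then with probability at least $\omega/2$, all $N$ uses are at level 0 while the dummy has level $5/4$.

Since $1/m<1/(8n)$, it follows that

$$R\bigl(N,\pi;g_{(1+1/m)\epsilon}\bigr)\ge\tfrac12\epsilon^\beta N\omega\;\mathbf P(\text{the seed is unsuccessful}). \tag{5.3}$$

*Conclusion.* Suppose that an efficient policy satisfies (5.1). For large $n$, the factor in (5.1) is at most $\epsilon^\beta Q/(12d)$. In case (Y), (5.2) and (5.3) then show that a seed is successful with probability at least $1/2$.

The edges in $S$ are spanned by fewer than $Qk$ vertices. In case (N), averaging over $k$-element subsets shows that these vertices span at most

$$\gamma\binom{Qk}2\le2\gamma Q^2\binom k2\le2\gamma^{1/3}\binom k2<\frac1{4p}$$

edges, for large $n$. Thus no seed is successful.

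Simulating the typical run therefore distinguishes (Y) from (N) in randomized polynomial time, a contradiction. The last assertion of the theorem follows from $g_{(1+1/m)\epsilon}\le g_\epsilon$. ∎

*Remark 5.1:* Both theorems concern bounds that are uniform over priors. They do not contradict the asymptotic optimality conjectured in [5], in which the priors are fixed and $N\to\infty$.

## 6. CONCLUSIONS AND FURTHER WORK

An indifference zone makes the losses of independent arms interact through their tails. The proof of Theorem 5.2 shows that this interaction can encode an arbitrary graph. Once the zone is widened by the fraction $1/m$, the part of the interaction that matters is described by $O(m)$ probability vectors. The remaining calculations are one-armed stopping problems, whose losses (4.4) depend on the posterior law of the best value.

Three questions remain open. The first is the best dependence on $m$ for efficient policies, since there is a gap between (4.14) and (5.1). The second is the numerical constant in (4.14), which we have not optimized and which is too large to serve as a practical guarantee. The third is whether conjugate priors admit an efficient constant-factor policy without widening. The priors in Theorem 5.2 have atoms of exponentially small mass, and the argument does not cover conjugate families.

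## References

1. Al-Thani, H. & Nagarajan, V. (2025). Identifying approximate minimizers under stochastic uncertainty. *Proceedings of ICALP*.
2. Bechhofer, R.E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics* 25: 16–39.
3. Berry, D.A. & Fristedt, B. (1985). *Bandit problems: Sequential allocation of experiments*. Chapman & Hall.
4. Bradt, R.N., Johnson, S.M., & Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27: 1060–1074.
5. Burnetas, A.N. & Katehakis, M.N. (2003). Asymptotic Bayes analysis for the finite-horizon one-armed-bandit problem. *Probability in the Engineering and Informational Sciences* 17: 53–82.
6. Gittins, J.C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41: 148–164.
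7. Guha, S. & Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
8. Guha, S. & Munagala, K. (2014). Stochastic regret minimization via Thompson sampling. *Proceedings of COLT*.
9. Katehakis, M.N. & Veinott, A.F., Jr. (1987). The multi-armed bandit problem: Decomposition and computation. *Mathematics of Operations Research* 12: 262–268.
10. Lai, T.L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15: 1091–1114.
11. Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *Proceedings of COLT*. arXiv:1511.06014.
12. Manurangsi, P. (2017). Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *Proceedings of STOC*.
13. McClintock, J., Mestre, J., & Wirth, A. (2017). Precedence-constrained min sum set cover. *Proceedings of ISAAC*.
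14. Merlis, N. & Mannor, S. (2021). Lenient regret for multi-armed bandits. *Proceedings of AAAI*. arXiv:2008.03959.
15. Raghavan, P. & Snir, M. (1994). Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development* 38: 683–707.
16. Schwarz, G. (1962). Asymptotic shapes of Bayes sequential testing regions. *Annals of Mathematical Statistics* 33: 224–236.
17. Sellke, M. & Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
18. Tversky, A. (1969). Intransitivity of preferences. *Psychological Review* 76: 31–48.
19. Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2: 1024–1033.

## APPENDIX

The first lemma bounds the effect of removing arms from a maximum.

**LEMMA A.1:** *For $V$ as in Definition 4.1, write $p=p(V)$ and $p'=p'(V)$. Let $F(S)=\mathbf E\max_{i\notin S}V_i$, where an empty maximum is zero.*

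(a) *$F(S)\ge(1-p(S))F(\emptyset)$ for every $S$.*

(b) *If $p(S)+p'(S)\le1/4$, then $F(S\cup\{j\})\ge F(\{j\})/4$ for every $j$. If $j$ is not the leader, then also $F(S\cup\{j\})\ge F(\emptyset)/4$.*

**PROOF:** Part (a) follows by restricting the expectation to $\{\iota\notin S\}$.

If $j$ is not the leader, then $p_j\le1/2$. Part (a) gives $F(S\cup\{j\})\ge F(\emptyset)/4\ge F(\{j\})/4$. If $j$ is the leader, apply (a) with $V_j$ replaced by zero, to get $F(S\cup\{j\})\ge(1-p'(S))F(\{j\})$. ∎

The next lemma gives the two properties of the weights (4.3) that were used in Theorem 4.1.

**LEMMA A.2:**

(a) *If $a(S)\le1/2$ and $z\le\bar\lambda$ is a multiple of $h$, then $f(z)\le10Df_S(z)$.*

(b) *If $a(S)\le1/4$, then for every arm $j$,*

$$\mathbf Eg(M_{S\cup\{j\}}-\bar\mu_j)\ge\frac{3\ell_j}{80D}. \tag{A.1}$$

**PROOF:** A multiple $z\le\bar\lambda$ of $h$ is either one of $z_0,\dots,z_m$ or satisfies $z<\lambda-\epsilon$. In the second case, $z\le z_1<\lambda$. For every $x$, we then have $x-z\le2\max\{x-\lambda,\lambda-z\}$, and the maximum exceeds $\epsilon$. By (2.1),

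$$g(x-z)\le Dg(x-z_1)+Dg(\lambda-z).$$

Consequently, for such $z$ and every set $S'$,

$$f_{S'}(z)\le Df_{S'}(z_1)+Dg(\lambda-z). \tag{A.2}$$

By monotonicity of $g$, we also have

$$f_{S'}(z)\ge\max\bigl\{f_{S'}(z_1),\ g(\lambda-z)\,\mathbf P(M_{S'}\ge\lambda)\bigr\}. \tag{A.3}$$

(a) Lemma A.1(a), applied to $V^0,\dots,V^{m+1}$, and (4.2) give

$$f(z_k)\le2f_S(z_k)\quad(0\le k\le m),\qquad\mathbf P(M_S\ge\lambda)\ge1/8.$$

This settles $z=z_0,\dots,z_m$. For smaller $z$, (A.2) and (A.3) give $f(z)\le D(2+8)f_S(z)$.

(b) If $j=j_0$, apply Lemma A.1(a) to $U$. Since $U_{j_0}=0$ and $\mathbf E\max_iU_i=\ell_{j_0}$, the left-hand side of (A.1) is at least $3\ell_{j_0}/4$.

If $j\ne j_0$, Lemma A.1(b) and (4.2) give

$$f_{\{j\}}(z_k)\le4f_{S\cup\{j\}}(z_k)\quad(0\le k\le m),\qquad\mathbf P(M_{S\cup\{j\}}\ge\lambda)\ge1/16.$$

By (A.2) and (A.3), $f_{\{j\}}(z)\le20Df_{S\cup\{j\}}(z)$ for every multiple $z\le\bar\lambda$ of $h$. By independence, the left-hand side of (A.1) equals

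$$\mathbf Ef_{S\cup\{j\}}(\bar\mu_j)\ge\frac1{20D}\,\mathbf E[f_{\{j\}}(\bar\mu_j);\mu_j\le\lambda].$$

The variable $f_{\{j\}}(\bar\mu_j)$ has mean $\ell_j$ and is nonincreasing in $\mu_j$. The last expectation is therefore at least $\mathbf P(\mu_j\le\lambda)\,\ell_j\ge3\ell_j/4$. ∎

The last lemma is a form of the argument in Weber [19]. We include a proof.

**LEMMA A.3:** *In the one-armed problem (3.4), with $Z$ given by (3.5), the following hold.*

(a) *$\mathbf E[c\mid Z]=Z$.*

(b) *$\mathbf E[c;\xi\le\nu]\ge\mathbf E[Z;\xi\le\nu]$ for every $(\mathcal F_k)$-stopping time $\nu\in\{0,1,\dots,\infty\}$.*

**PROOF:** On $\{\xi>\nu\}$, let $Z^\nu=\max_{\nu\le k<\xi}\Gamma_k$, so that $0\le Z^\nu\le Z$. From time $\nu$, it is optimal to continue while $\Gamma_k\le r$. Taking the supremum over stopping times, we obtain

$$\psi(r):=\sup_{\tau\ge\nu}\mathbf E[r-c;\nu<\xi\le\tau]=\mathbf E[r-c;\xi>\nu,Z^\nu\le r].$$

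As a supremum of affine functions, $\psi$ is convex, and the slope $\mathbf P(\xi>\nu,Z^\nu\le r)$ of the maximizing function is a subgradient at $r$. Since $\psi(0)=0$, integration gives

$$\psi(r)=\mathbf E[r-Z^\nu;\xi>\nu,Z^\nu\le r],\qquad r\ge0.$$

Comparing the two expressions,

$$\mathbf E[c;\xi>\nu,Z^\nu\le r]=\mathbf E[Z^\nu;\xi>\nu,Z^\nu\le r]. \tag{A.4}$$

Taking $\nu=0$ proves (a). Letting $r\to\infty$ in (A.4) gives $\mathbf E[c;\xi>\nu]\le\mathbf E[Z;\xi>\nu]$. Subtracting this from $\mathbf Ec=\mathbf EZ$ proves (b). ∎
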